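# The Value of Each Switch in Constraint-Adaptive Offline Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline safe reinforcement learning often has to respect a cost budget that is announced only at deployment. One approach trains unconstrained critics for several reward–cost trade-offs and switches among their greedy policies, without evaluating any policy. We determine how much each switch is worth. Suppose the critics have total Bellman residual $\eta$ and the agent may switch $j$ times per episode. With one constraint, the minimax error in reward and cost is, for each $j$,

$$\tilde\Theta\big(\eta^{(2^{j+1}-1)/(2^{j+2}-1)}\big).$$

The exponents are $1/3,\ 3/7,\ 7/15,\dots$, and $(1+o(1))\log_2\log_2(1/\eta)$ switches are necessary and sufficient to reach the best rate available to any method. With $m$ constraints, $O(m\log(1/\eta))$ expected switches give error $\tilde O(m^4\sqrt\eta)$. No learner can beat order $\sqrt{m\eta}$, even with a dataset that covers every policy. Given $\eta$, all bounds are independent of the horizon and of the numbers of states and actions.

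## 1 Introduction

Offline reinforcement learning (RL) builds a policy from logged transitions. In offline safe RL (OSRL), the policy must also keep its expected cost within a budget. Budgets change with operating conditions, so one would like to train once and serve all of them.

Constraint-adaptive policy switching (CAPS; Chemingui et al. 2025) does this with a wrapper around unconstrained offline RL. It trains several policies and uses two optimal Q-functions to choose among them at each state. It deliberately avoids off-policy evaluation (OPE), which its authors found unreliable. CAPS performs well empirically, but its theorem says nothing about reward. Its cost bound also carries an overshoot that grows with the horizon, even for exact critics.

This leaves the principle behind the method unexplained. If the costs of the trained policies were known, switching would be unnecessary: one could draw a policy from a suitable mixture and follow it to the end. An optimal critic, however, reports only a weighted difference of reward and cost. Does switching make up for the missing information, and how much of it is needed?

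This paper answers both questions. Let $\eta$ be the total Bellman residual of the critics, so that each greedy policy is $2\eta$-optimal for its own objective. Up to a factor $\sqrt{\log(1/\eta)}$, the best possible error under one constraint is as follows.

| Switches per episode | 0 | 1 | 2 | 3 | $\lceil\log_2\log_2(1/\eta)\rceil$ | unlimited |
|---|---|---|---|---|---|---|
| Minimax error | $\eta^{1/3}$ | $\eta^{3/7}$ | $\eta^{7/15}$ | $\eta^{15/31}$ | $\eta^{1/2}$ | $\eta^{1/2}$ |

The upper bounds come from *certified policy switching* (CPS). The agent carries a lower estimate of its reward and an upper estimate of its cost, both computed from differences of critics. Greedy play preserves this certificate for a range of trade-offs, and one switch nearly squares the size of that range.

**Contributions.** The main contribution is the exact exponent for every number of switches. In detail, we give:

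- A wrapper that is near-safe and near-optimal for every feasible budget in stochastic environments, with matching lower bounds for each switch limit (Theorem 1).
- A horizon-free extension to many constraints, with polynomial dependence on their number (Theorem 2).
- A lower bound for all offline learners, including those that use OPE (Theorem 3).

## 2 Problem Setup

We consider a constrained Markov decision process with finite state and action sets, horizon $T$, initial state $s_1$, and unknown transitions $P_t$. It has a nonnegative reward $r_t(s,a)$ and $m$ nonnegative costs $c^i_t(s,a)$. Each is scaled so that its sum along any path is at most one.

Put $d=m+1$ and $g_t=(r_t,-c^1_t,\dots,-c^m_t)$. A policy may randomize and use history. Its payoff vector is
$$J(\pi)=\mathbb E_\pi\sum_t g_t=(J_r,-J_{c^1},\dots,-J_{c^m}).$$
For a feasible budget $\kappa$, let $\mathrm{OPT}(\kappa)$ be the largest $J_r$ subject to $J_{c^i}\le\kappa_i$ for all $i$. The *error* of $\pi$ is
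$$\max\Big\{0,\ \mathrm{OPT}(\kappa)-J_r(\pi),\ \max_i\,(J_{c^i}(\pi)-\kappa_i)\Big\}.$$

Let $\Delta$ be the probability simplex in $\mathbb R^d$. For each weight $w$ in a set $\mathcal W\subseteq\Delta$, unconstrained RL on the reward $\langle w,g\rangle$ supplies a critic $Q^w_t(s,a)$. Write $V^w_t=\max_aQ^w_t$ and $V^w_{T+1}=0$, and let $\pi^w$ be a greedy policy. Define
$$e_t(s,a)=\sup_{w\in\mathcal W}\big|Q^w_t(s,a)-\langle w,g_t(s,a)\rangle-\mathbb E[V^w_{t+1}(s')\mid s,a]\big|,\qquad \mathcal E(\pi)=\mathbb E_\pi\sum_te_t .$$
The *total residual* is $\sup_\pi\mathcal E(\pi)$, and $\eta$ denotes a known upper bound on it.

A *switching rule* knows the payoffs, the critics, $\eta$ and $\kappa$, but not $P$. At each step it chooses $w_t\in\mathcal W$ from the history, possibly at random, and plays $\pi_t^{w_t}(s_t)$. It is a *$j$-switch rule* if $w_{t+1}\ne w_t$ at most $j$ times in every episode.

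For $m=1$ and $\mathcal W=\Delta$, let $\mathrm{Err}_j(\eta)$ be the minimax error of $j$-switch rules. The worst case ranges over all horizons, processes, feasible budgets, and critics with total residual at most $\eta$.

## 3 Related Work

**Online Safe RL.** Miryoosefi et al. (2019) mix best responses to scalarized rewards, using an estimate of each response's payoff vector. Calvo-Fullana et al. (2021) update a multiplier during execution and obtain long-run average guarantees. Budgeted RL (Carrara et al. 2019) learns separate reward and cost values for a budget-conditioned policy.

**Offline RL.** Coverage and small inherent Bellman error control the Bellman residual, and unconstrained loss is linear in that residual (Munos and Szepesvári 2008; Chen and Jiang 2019). Golowich and Moitra (2024) differentiate Gaussian-smoothed Bellman backups. They obtain a tight square-root dependence on inherent Bellman error for unconstrained linear RL under single-policy coverage. Appendix D uses the same differentiation idea. Appendix E hides a random subset of states, following Foster et al. (2022).

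**Offline Safe RL.** Le, Voloshin, and Yue (2019) evaluate every intermediate policy. Ko, Tewari, and Hong (2025) handle partial coverage, assuming that the values of all policies in a class are realizable. The closest works are CAPS and Brahmanage and Kumar (2026). The latter obtain safety in stochastic environments from the exact minimum-cost critic, and note that their restriction may exclude feasible policies. Neither work bounds the gap to $\mathrm{OPT}(\kappa)$ in stochastic environments.

**Limited Adaptivity.** Similar ladders of exponents and $\log\log$ thresholds occur in batched bandits (Perchet et al. 2016; Gao et al. 2019). There, each batch supplies new samples of the unknown means. Here the critics are frozen, and all switches occur within one episode.

## 4 Certified Policy Switching

We first give the decision rule and then explain how to train critics for it.

### 4.1 Decision-Making in CPS

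Let $g_{<t}$ be the payoff accumulated before step $t$. The *profiles* at that step are the following functions on $\mathcal W$:
$$U_t(w)=\langle w,g_{<t}\rangle+V^w_t(s_t),\qquad U^a_t(w)=\langle w,g_{<t}\rangle+Q^w_t(s_t,a).$$

The agent holds a *frame* $\phi$. A frame has an anchor $w(\phi)\in\mathcal W$, a set $\mathrm{next}(\phi)\ni\phi$ of permitted successors, and an affine map $Z_\phi$ from profiles to $\mathbb R^d$. We call $Z_\phi(U)$ its *certificate*.

A frame is *valid at* $u\in\Delta$ if
$$\langle u,Z_\phi(U')\rangle\ge\langle u,Z_\phi(U)\rangle\quad\text{whenever }U'\le U\text{ with equality at }w(\phi).$$
Playing the anchor's greedy action changes the profile in exactly this way.

An *$(\alpha,\beta,\gamma)$-system* is a family of frames, some marked initial, with four properties. Vector inequalities are coordinatewise, and $U$ in (P3) and (P4) ranges over profiles that can occur.

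- **(P1) Stability.** $\|Z_\phi(U)-Z_\phi(U')\|_\infty\le\beta\|U-U'\|_\infty$.
- **(P2) Soundness.** $Z_\phi(\langle\cdot,x\rangle)\le x$ for every possible total payoff $x$.
- **(P3) Tightness.** Suppose $U\ge\langle\cdot,x\rangle$ and the coordinates of $x$ differ by at most 2. For each $u\in\Delta$, some initial frame has $\langle u,Z_\phi(U)\rangle\ge\langle u,x\rangle-\alpha$.
- **(P4) Repair.** For all $\phi,U,u$, some $\phi'\in\mathrm{next}(\phi)$ is valid at $u$ and has $\langle u,Z_{\phi'}(U)\rangle\ge\langle u,Z_\phi(U)\rangle+\gamma\,\mathbb 1\{\phi'\ne\phi\}$.

Given $\kappa$, CPS chooses a distribution over initial frames. Its mean certificate $y=\mathbb E Z_\phi(U_1)$ maximizes the reward coordinate, subject to each cost coordinate being at least $-\kappa_i-\alpha-\eta$. CPS draws $\phi_0$ from this distribution. Step $t$ then has two parts.

1. **Propose.** Each $\phi\in\mathrm{next}(\phi_{t-1})$ proposes the action $a(\phi)=\pi_t^{w(\phi)}(s_t)$ and the vector
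$$z(\phi)=Z_\phi(U_t^{a(\phi)})-\gamma\,\mathbb 1\{\phi\ne\phi_{t-1}\}\mathbf 1 .$$
2. **Draw.** Choose a distribution with $\mathbb E\,z(\phi)\ge Z_{\phi_{t-1}}(U_t)$, draw $\phi_t$ from it, and play $a(\phi_t)$.

In our systems, the vectors being mixed form compact sets. With one constraint and $K+1$ critics, each draw solves a linear program with two inequalities over a simplex of dimension $O(K)$.

**Lemma 1.** *If the total residual is at most $\eta$, then CPS is well defined for every feasible budget and has error at most $\alpha+(\beta+1)\eta$. The number $S$ of frame changes satisfies $\gamma\,\mathbb ES\le\alpha+(\beta+1)\eta$.*

### 4.2 Training Algorithm for CPS

Training does not use the budget. Any method with small total residual will do, and the following is one sufficient condition.

Suppose that, independently for each $t$, we have $n$ independent transitions with $(s,a)\sim\mu_t$. Suppose every policy's step-$t$ occupancy is at most $C\mu_t$. Let $\mathcal F_t$ be a class of at most $F$ critic families, with values in $[-1,1]$ and continuous on a compact $\mathcal W$. Put $\|f\|_t=\mathbb E_{\mu_t}\max_w|f^w(s,a)|$.

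The classes have *inherent Bellman error* at most $\epsilon$ if the optimality backup of each member of $\mathcal F_{t+1}$ is within $\epsilon$ of $\mathcal F_t$ in this norm. Here $\mathcal F_{T+1}=\{0\}$.

**Proposition 1.** *With probability at least $1-p$, the backward fitting procedure of Appendix F returns critics with total residual at most*
$$CT\Big(3\epsilon+6\sqrt{2\log(2TF^3/p)/n}\Big).$$

## 5 Safety and Reward Guarantees

The first result needs only a bound on the residual.

**Assumption 1.** The total residual is at most $\eta$, where $0<\eta\le1/64$.

**Theorem 1.** *Let $m=1$ and $a_j=(2^{j+1}-1)/(2^{j+2}-1)$. Under Assumption 1, there is an absolute constant $C_0$ such that:*

1. *For every $j\ge0$, $\mathrm{Err}_j(\eta)\le C_0\sqrt{\log(1/\eta)}\;\eta^{a_j}$.*
2. *If $j\ge\log_2\log_2(1/\eta)$, then $\mathrm{Err}_j(\eta)\le C_0\sqrt\eta$.*
3. *If $\eta\le2^{-(j+4)2^{j+2}}$, then $\mathrm{Err}_j(\eta)\ge16^{-j-2}\,\eta^{a_j}$.*

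*CPS attains parts 1 and 2 using, respectively, $O(\eta^{a_j-1})$ and $O(\eta^{-1/2})$ equally spaced critics. The same critics serve every budget.*

Note that $a_j=\frac12-\frac1{2(2^{j+2}-1)}$. Fix $\zeta\in(0,1)$ and let $j\le(1-\zeta)\log_2\log_2(1/\eta)$. Part 3 then shows that $\mathrm{Err}_j(\eta)/\sqrt\eta$ outgrows every power of $\log(1/\eta)$. The threshold in part 2 therefore has the right leading constant.

For several constraints, we use a property that exact optimal critics always have.

**Assumption 2.** $\mathcal W=\Delta$, and $Q^w_t(s,a)=\max_{x\in X_t(s,a)}\langle w,x\rangle$ for a nonempty compact set $X_t(s,a)\subseteq[-1,1]^d$.

The points of $X_t(s,a)$ need not be the payoffs of any policy.

**Theorem 2.** *Under Assumptions 1 and 2, there is a switching rule that, for every feasible budget vector, has error $O\big((m\log(1/\eta))^4\sqrt\eta\big)$ and makes $O(m\log(1/\eta))$ switches in expectation.*

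Keeping the dataset removes neither the square root nor the polynomial dependence on $m$.

**Theorem 3.** *Let $m\ge1$, $0<\eta\le1/(4m)$ and $n\ge1$. There are a family of processes with horizon $m+2$, one budget, and one critic family with the following properties.*

- *In every process, the critics satisfy Assumption 2 and have total residual at most $\eta$.*
- *In every process, the uniform behavior policy has coverage $C\le4$.*
- *Any learner given the critics and $n$ independent behavior transitions per step has expected error at least $\sqrt{m\eta}/6$ on some process.*

*The learner may output any policy. The number of states depends on $n$.*

In Theorem 3, the singleton classes containing the given critics have inherent Bellman error at most $\eta$. Take $m=1$ and combine this with Proposition 1 and Theorem 1. At fixed horizon $T\ge3$ and coverage $C\ge4$, inherent Bellman error $\epsilon$ then has a worst-case price of $\Theta(\sqrt\epsilon)$ in OSRL. In unconstrained offline RL the price is $O(\epsilon)$.

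**Zero violation.** Suppose a rule has error at most $\delta$, and some policy meets every constraint with slack $\xi\ge\delta$. Running the rule with budget $\kappa-\delta\mathbf 1$ is exactly safe. By concavity of $\mathrm{OPT}$, it loses at most $\delta(1+1/\xi)$ in reward.

All proofs are in the appendices.

## 6 Summary and Future Work

Switching compensates for the absence of policy evaluation, and each switch has a precise value. It roughly halves the distance from the error exponent to $1/2$, whatever the horizon.

The dependence on $m$ remains open between $\sqrt m$ and $m^4$, and we do not claim that the rule of Theorem 2 is computationally efficient. We also do not claim that Proposition 1 yields the best rate in $n$. CPS trains more critics than CAPS and has not been tested empirically.

## A Proof of Lemma 1 for the Guarantee of CPS

We use one consequence of the minimax theorem. If $Y$ is compact and $\max_{z\in Y}\langle u,z\rangle\ge\langle u,x\rangle$ for all $u\in\Delta$, then some finite convex combination of points of $Y$ is at least $x$.

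*Initialization.* Sum the Bellman residuals along any policy $\pi$, using $V\ge Q$. This gives $U_1(w)\ge\langle w,J(\pi)\rangle-\mathcal E(\pi)$. By (P3) and minimax, some mixture of initial certificates satisfies
$$y_\pi\ge J(\pi)-(\alpha+\mathcal E(\pi))\mathbf 1.\tag{1}$$
Take $\pi$ optimal for $\kappa$. Then the initial program is feasible, and its value is at least $\mathrm{OPT}(\kappa)-\alpha-\eta$.

*Each draw is possible.* Fix $u$, and take $\phi'$ from (P4) applied to $\phi_{t-1}$ and $U_t$. We have $U_t^{a(\phi')}\le U_t$, with equality at the anchor of $\phi'$. Validity gives $\langle u,z(\phi')\rangle\ge\langle u,Z_{\phi_{t-1}}(U_t)\rangle$. Minimax supplies the required distribution.

*Performance.* Condition on the history through $\phi_t$ and $a_t$. The mean of $U_{t+1}$ is within $e_t(s_t,a_t)$ of $U_t^{a_t}$ in supremum norm. Since $Z_{\phi_t}$ is affine, (P1) shows that the mean of $Z_{\phi_t}(U_{t+1})$ is at least $Z_{\phi_t}(U_t^{a_t})-\beta e_t\mathbf 1$.

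Sum over $t$ and apply (P2) to $U_{T+1}$. The executed policy $\hat\pi$ satisfies
$$J(\hat\pi)\ge y+\big(\gamma\,\mathbb ES-\beta\,\mathcal E(\hat\pi)\big)\mathbf 1.\tag{2}$$
This proves the error bound.

If $\gamma\,\mathbb ES>\alpha+(\beta+1)\eta$, then (1) and (2) would make $y_{\hat\pi}$ exceed $y$ in every coordinate. This contradicts the choice of $y$. ∎

## B Proof of Theorem 1, Parts 1 and 2

Fix an integer $K\ge8$. For real $u\in[0,K]$, put $w_u=(1-u/K,\,u/K)$. We use only the critics at $w_0,\dots,w_K$ and write $U_k=U(w_k)$. We identify $x\in\mathbb R^2$ with the affine function $x(u)=\langle w_u,x\rangle$. Profiles are arbitrary real sequences and need not be convex.

Define chords and second differences by
$$A_k(u)=U_k+(u-k)(U_{k+1}-U_k),\qquad \mu_k=U_{k+1}-2U_k+U_{k-1}.$$
Then
$$A_{k-1}(u)=A_k(u)+(k-u)\mu_k.\tag{3}$$

**Two kinds of certificate.** For $1\le k\le K-1$ and a radius $R\in[0,K]$, let
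$$L_{k,R}(u)=(1+R)U_k+\tfrac{u-k-R}2U_{k+1}+\tfrac{k-u-R}2U_{k-1}.$$
With anchor $k$, this is valid when $|u-k|\le R$, because the other two coefficients are then nonpositive. Expanding gives
$$L_{k,R}(u)=A_k(u)-\tfrac{R-(k-u)}2\mu_k=A_{k-1}(u)-\tfrac{R+(k-u)}2\mu_k.\tag{4}$$

For adjacent grid points $k,k'$, the *fallback* with anchor $k$ is the constant function
$$U_k+2K(U_k-U_{k'})-6.$$
It is valid at every $u$.

Call a chord *steep* if its slope $s$ has $|s|\ge6/K$. The fallback anchored at the higher endpoint $k$ of a steep chord is at least $U_k+K|s|$. It therefore dominates that chord on all of $[0,K]$.

Put $\Gamma(q)=q^2/(12\log_2q)$. On $q\ge1024$, this function is increasing and at least $2q$. The next lemma shows that one switch nearly squares the radius.

**Lemma 2.** *Let $k\le K-1$, $q=k-u\ge1024$, and $R'=\min\{\Gamma(q),K\}$. Then either a fallback, or some $L_{i,R'}$ with $u<i<k$, has value at least $A_{k-1}(u)-1/(Kq)$ at $u$.*

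**Proof.** Put $v=1/(Kq)$, $n=\lfloor q/2\rfloor$ and $y_i=A_i(u)-A_{k-1}(u)+v$. For $k-n\le i<k$ we have $q/2\le i-u<R'$.

Suppose $L_{i,R'}(u)<A_{k-1}(u)-v$ for all these $i$. By (4),
$$\tfrac{R'-(i-u)}2\,\mu_i>y_i.$$
Start from $y_{k-1}=v>0$ and induct downward using (3). We obtain
$$\mu_i>2y_i/R',\qquad y_{i-1}\ge(1+q/R')\,y_i .$$
Now $1+z\ge2^z$ on $[0,1]$, and $n-1\ge q/4$. Hence, at $i=k-n$,
$$y_i\ge v\,2^{q^2/(4R')}\ge vq^3,\qquad \mu_i>2vq^3/R'\ge24/K.$$
So one of $A_{i-1}$ and $A_i$ is steep. Both are at least $A_{k-1}(u)$ at $u$, since $y_{i-1}\ge y_i\ge v$. The corresponding fallback proves the lemma. ∎

**The system.** Choose $\rho_0\ge1024$ such that the sequence $\rho_{l+1}=\Gamma(\rho_l)$ has $\rho_j\ge K$. The frames are the fallbacks and the triples $(l,k,R)$ with
$$0\le l\le j,\qquad1\le k\le K-1,\qquad\min\{\rho_l,K\}\le R\le K.$$
A triple has level $l$, anchor $k$, and certificate $L_{k,R}-2^{-l}/K$. The initial frames are the fallbacks and the triples of level zero.

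A triple may change its radius within its allowed range. If $l<j$, it may also move to any triple of level $l+1$ or to any fallback. A fallback never changes. The anchor therefore changes at most $j$ times.

*(P1).* The absolute values of the coefficients sum to at most $\beta=4K+1$.

*(P2).* For $U_k=x(k)$, we have $L_{k,R}=x$. The coordinates of a total payoff differ by at most 2. So a fallback is at most $U_k+4-6$, which is at most both coordinates.

*(P3).* If some chord is steep, its fallback is at least $x(k)+6\ge x(u)$.

Otherwise, assume by symmetry that $u\le K/2$. Let $R=\min\{\rho_0,K\}$ and $n=\lfloor\sqrt R\rfloor$. The first $n$ integers greater than $u$ lie in $[1,K-1]$. Their second differences sum to a difference of two slopes, so one of them has $\mu_k\le12/(Kn)$. Also $U_k\ge x(u)-2n/K$. Thus
$$L_{k,R}(u)-\frac1K\ \ge\ x(u)-\frac{2n+6n+6R/n+1}K .$$
We may take $\alpha=21\sqrt{\rho_0}/K$.

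*(P4), with $\gamma=0$.* Only a triple with $|k-u|>R$ needs repair. By symmetry, let $q=k-u>R$. Then $R<K$, so $l<j$ and $q>\rho_l\ge2^{l+10}$.

If $\mu_k\le0$, increase the radius to $q$. This makes the frame valid and does not lower its certificate.

If $\mu_k>0$, then $L_{k,R}(u)\le A_{k-1}(u)$ by (4). Lemma 2 gives a fallback or a triple of level $l+1$ that is valid at $u$. It loses at most $1/(Kq)\le2^{-l-1}/K$, which the change of level repays.

**Parameters.** Lemma 1 bounds the error by
$$21\sqrt{\rho_0}/K+(4K+2)\eta.\tag{5}$$

For part 1, put $b=12\log_2K$ and $\rho_0=\max\{1024,\,bK^{2^{-j}}\}$. While $\rho_l\le K$, we have $\rho_{l+1}/b\ge(\rho_l/b)^2$, so $\rho_j\ge K$. Take $K=\lceil\eta^{a_j-1}\rceil$. Since $(1-a_j)(1-2^{-j-1})=a_j$, expression (5) is $O(\sqrt{\log(1/\eta)}\,\eta^{a_j})$.

For part 2, take $\rho_0=1024$ and $K=\lceil\eta^{-1/2}\rceil$. The numbers $z_l=\log_2\rho_l$ satisfy $z_{l+1}=2z_l-\log_2(12z_l)$. This map is increasing for $z_l\ge10$, and $\log_2(12(2^l+l+9))\le l+7$. Induction gives $z_l\ge2^l+l+9$. Hence $\rho_j\ge1/\eta\ge K$, and (5) is $O(\sqrt\eta)$. ∎

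## C Proof of Theorem 1, Part 3

We build $j+1$ stages of rapidly decreasing size. In each stage, the agent must sometimes switch to control its cost.

Let $x=\eta^{-1/(2^{j+2}-1)}\ge2^{j+4}$, and let $n$ be an even integer in $[x,x+2]$. For $0\le i\le j$, put
$$n_i=n^{2^i},\qquad \ell_i=4^{-i-1}n^{1-2^{i+1}},\qquad h=n^{-2^{j+1}},\qquad\delta=\ell_j .$$

**The stages.** Stage $i$ has rates $\nu_k=\frac12+(n_i/2-k)h$ for $1\le k\le n_i$. It takes two steps.

1. The agent chooses $a\in\{1,\dots,n_i\}$. It pays cost $(a-1)\ell_i$ and earns $\ell_i\sum_{k<a}\nu_k$.
2. A sign $\sigma_i\in\{\pm1\}$ is drawn and shown. The agent either skips, or takes an item with cost $\ell_i$ and reward $\ell_i(\nu_a+2h\sigma_i)$.

The state records the full history, and action sets are padded with duplicates. All rates lie in $(0,1)$. Stage 0 costs at most $1/4$, and $n_{i+1}\ell_{i+1}=\ell_i/4$. So the stages after $i$ together cost at most $\ell_i/2$, and all totals are at most one.

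In the nominal model $M$, the signs are independent and fair. The critics are the exact optimal Q-functions of $M$.

**Switches are visible.** Call $a$ *interior* if $1<a<n_i$. In $M$, the value of later stages does not depend on current actions. For the pure cost weight, the greedy choice is $a=1$. For any other weight $w=(w_r,w_c)$, put $\nu=w_c/w_r$. A greedy $a$ maximizes
$$G_\nu(a)=\sum_{k<a}(\nu_k-\nu)+\psi(\nu_a-\nu),\qquad\psi(z)=\tfrac12\big[(z+2h)_++(z-2h)_+\big].$$
The function $\psi$ is nondecreasing and 1-Lipschitz. Comparing an interior maximizer with its two neighbors gives $|\nu_a-\nu|\le h$. The same critic then takes the item exactly when $\sigma_i=+1$.

Say that stage $i$ is *reversed* if $a$ is interior and the agent does the opposite: it takes on $-1$ or skips on $+1$. A reversal requires a switch between the two steps of that stage.

Let $E_i$ be the event that stages $0,\dots,i-1$ are all reversed, and let $q_i=\Pr_M(E_i)$. For a $j$-switch rule,
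$$q_0=1,\qquad q_{j+1}=0.$$
Let $I_i$ be the event that $E_i$ holds and the stage-$i$ choice is interior. Let $b_i$ be the probability in $M$ that this choice is not interior. Then $\Pr_M(I_i)\ge q_i-b_i$.

**The alternatives.** Model $M_i$ agrees with $M$, except that on $I_i$ the sign $\sigma_i$ equals $+1$ with probability $\frac12+\frac{\delta}{2\ell_i}$. The values of the two signs differ by at most $4h\ell_i$. So the total residual is at most $2h\delta\le n^{1-2^{j+2}}\le\eta$.

A switching rule executes the same policy in all these models. Write $c$ and $c_i$ for its expected costs in $M$ and $M_i$. The likelihood ratio is $1+(\delta/\ell_i)\sigma_i\mathbb 1_{I_i}$, so
$$c_i-c=(\delta/\ell_i)\,\mathbb E_M[\mathbb 1_{I_i}\sigma_i\cdot\text{total cost}].$$
The expectation has three parts.

- Costs paid before $\sigma_i$ is drawn contribute zero.
- On $I_i$ we have $\sigma_i(\mathbb 1\{\text{take}\}-\frac12)=\frac12-\mathbb 1\{\text{reversed}\}$. So the item contributes $\ell_i(\Pr_M(I_i)/2-q_{i+1})$.
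- Later costs sum to a number in $[0,\ell_i/2]$. Centering at $\ell_i/4$ shows that they contribute at least $-\ell_i\Pr_M(I_i)/4$.

Therefore
$$c_i-c\ge\delta\big((q_i-b_i)/4-q_{i+1}\big).\tag{6}$$

**The budget.** Let $\kappa$ be the cost in $M$ of a policy maximizing $J_r-J_c/2$. This budget is feasible in every model, since zero cost is attainable.

In stage $i$,
$$G_{1/2}(n_i/2+1)\ge hn_i(n_i-2)/8,\qquad G_{1/2}(1)=h(n_i-2)/2,\qquad G_{1/2}(n_i)=0.$$
Since $n_i\ge16$, a non-interior choice loses at least $\ell_ihn_i^2/16\ge\delta/16$ in $J_r-J_c/2$.

Suppose the rule has error at most $e$ in every model. Its reward guarantee in $M$ gives
$$e\ge\delta b_i/16+(\kappa-c)/2.$$
Use $\kappa\ge c-e$, and separately $\kappa\ge c_i-e$, to obtain
$$3e\ge\delta b_i/8,\qquad3e\ge\delta b_i/8+c_i-c.$$
Add these and apply (6). We get $q_{i+1}\ge q_i/4-6e/\delta$, and hence
$$0=q_{j+1}\ge4^{-j-1}-8e/\delta.$$
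Thus $e\ge16^{-j-1}n^{1-2^{j+1}}/8$. Finally, $(n/x)^{2^{j+1}}\le\exp(1/4)<2$ and $x^{1-2^{j+1}}=\eta^{a_j}$. So $e\ge16^{-j-2}\eta^{a_j}$. ∎

## D Proof of Theorem 2 for Many Constraints

Frames now have a shape as well as an anchor. We show that a nearly best frame for $u$ is valid at $u$, because otherwise it could be stretched toward $u$. This resembles the volume argument for John's ellipsoid.

Let $\Lambda=d\log(1/\eta)$ and $N=N_0\Lambda$, where $N_0$ is a large absolute constant. Until $N_0$ is fixed at the end of Lemma 3, implied constants do not depend on it. Put
$$\theta=N^3\sqrt\eta,\qquad b=N^{-1},\qquad\sigma=N^{-2},\qquad\tau=N^{-5},\qquad\tau'=\tau\sqrt{1+1/d}.$$
We may assume $N\theta\le1$, since otherwise any fixed greedy policy satisfies the theorem.

**Profiles.** Extend a profile to $\mathbb R^d$ by
$$H(v)=\|v_+\|_1\big(U(v_+/\|v_+\|_1)+2\big),$$
with $H(v)=0$ if $v_+=0$. The map $U\mapsto H$ is affine and order preserving.

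By Assumption 2, an occurring profile is $\max_{x\in X}\langle\cdot,x\rangle$ for a compact convex $X\subseteq[-2,2]^d$. Then $H$ is the support function of
$$Y=\{y:\ 0\le y\le x+2\cdot\mathbf 1\text{ for some }x\in X\}\subseteq[0,4]^d.$$
In particular, $H$ is sublinear and 4-Lipschitz in $\ell_1$, and $\nabla H\in Y$ almost everywhere.

**Frames.** A frame is a pair $\phi=(v,\Sigma)$ with $\Sigma\succeq\theta^2I$. Its anchor is $v_+/\|v_+\|_1$, or any weight if $v_+=0$. With $\zeta\sim\mathcal N(0,\Sigma)$, define
$$z_\phi=\tau^{-1}\mathbb E[H(v+\tau\zeta)\Sigma^{-1}\zeta],\qquad f_\phi(s)=\mathbb EH(v+s\zeta)-H(v),$$
$$\rho(\phi)=\|v\|_1+\operatorname{tr}\Sigma-\log\det\Sigma\ \ge\ \|v\|_1+\tfrac12\operatorname{tr}\Sigma,$$
$$Z_\phi(U)=z_\phi-\big(2+f_\phi(1)+N^7f_\phi(\tau')+\theta\rho(\phi)\big)\mathbf 1 .$$

The map $Z_\phi$ is affine. For occurring profiles, Gaussian integration by parts gives $z_\phi=\mathbb E\nabla H(v+\tau\zeta)\in Y$. Also $f_\phi$ is convex and nonnegative, with $f_\phi(0)=0$.

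For $u\in\Delta$, put $D_\phi=H(u)-\langle u,z_\phi\rangle$. The *loss* of $\phi$ is
$$U(u)-\langle u,Z_\phi(U)\rangle=D_\phi+f_\phi(1)+N^7f_\phi(\tau')+\theta\rho(\phi).$$
All four terms are nonnegative. The sublevel sets of $\rho$ are compact, so the loss has a minimum.

**Lemma 3.** *The minimum loss is $O(\Lambda\theta)$. Every frame whose loss is within $\theta/2$ of the minimum is valid at $u$.*

**Proof.** *Step 1: a good frame exists.* Take $\Sigma=\theta^2I$ and a random center $v=u+\sigma\theta\xi$, with $\xi$ standard Gaussian. Lipschitz continuity bounds the expectations of $D_\phi$ and $f_\phi(1)$ by $O(d\theta)$. Also $\mathbb E\rho=O(\Lambda)$.

The function $F(s)=\mathbb EH(u+s\theta\xi)$ is $4d\theta$-Lipschitz. Hence
$$N^7\,\mathbb Ef_\phi(\tau')=N^7\big(F(\sqrt{\sigma^2+\tau'^2})-F(\sigma)\big)\le4d\theta N^7\tau^2/\sigma=4d\theta/N.$$
This proves the first claim.

*Step 2: a condition for validity.* Let $p$ and $p'$ be the centered Gaussian densities with covariances $I$ and $(1+1/d)I$. Then
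$$\|\xi\|_2\,\frac{p(\xi)}{p'(\xi)}\le\|\xi\|_2\exp\Big(\frac12-\frac{\|\xi\|_2^2}{2(d+1)}\Big)\le\sqrt{d+1}.$$
Suppose $H$ is lowered by a nonnegative function $B$ with $B(v)=0$. Then $\langle u,z_\phi\rangle$ falls by at most
$$\tau^{-1}\|\Sigma^{-1/2}u\|_2\sqrt{d+1}\;\mathbb EB(v+\tau'\zeta).$$
The subtracted penalty falls by at least $N^7\,\mathbb EB(v+\tau'\zeta)$. So $\phi$ is valid whenever $\|\Sigma^{-1/2}u\|_2\le N^{3/2}$.

*Step 3: normalization.* Let $\phi$ be within $\theta/2$ of the minimum. Suppose, for a contradiction, that
$$h:=1/\|\Sigma^{-1/2}u\|_2<N^{-3/2}.$$
Write $D=D_\phi$ and $G=f_\phi(1)$. Both are $O(\Lambda\theta)$, and $\rho(\phi)=O(\Lambda)$.

Subtract $\langle z_\phi,\cdot\rangle$ from $H$. This changes none of the four loss terms of any frame. Now $H$ is nonnegative and sublinear, with $z_\phi=0$, $H(u)=D$ and $H(-u)\le4$.

For $W=v+\tau\zeta$, Euler's identity $H(W)=\langle\nabla H(W),W\rangle$ and $\mathbb E\nabla H(W)=0$ give
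$$G+H(v)\ge\mathbb E\langle\nabla H(W),v+\zeta\rangle=\mathbb EH(W)/\tau\ge H(v)/\tau.$$
So $H(v)\le2\tau G$. By convexity,
$$\mathbb EH(v+s\zeta)\le(2\tau+s)G\qquad(0\le s\le1).\tag{7}$$

*Step 4: stretching.* Put $\Sigma'=\Sigma+h^2uu^\top$. Then $\Sigma\preceq\Sigma'\preceq2\Sigma$ and $\det\Sigma'=2\det\Sigma$.

Let $s_0=\sqrt{1+\sigma^2}$, $v_0=s_0v+bu$ and $\zeta'\sim\mathcal N(0,\Sigma')$. Consider the random frame $\phi'=(v_0+\sigma\zeta',\Sigma')$. The function $F(s)=\mathbb EH(v_0+s\zeta')$ is convex and nonnegative, and
$$\mathbb Ef_{\phi'}(s)=F(\sqrt{\sigma^2+s^2})-F(\sigma).$$
We bound the four terms of the expected loss.

(a) Write $\zeta'=\zeta+h\chi u$, with $\chi$ an independent standard normal. Sublinearity and (7) give
$$F(s_0)\le s_0(1+2\tau)G+D\,\mathbb E(b+s_0h\chi)_++4\,\mathbb E(b+s_0h\chi)_- .$$
The positive part has mean at most $3b$. The negative part has mean at most $2h\exp(-N/4)\le2h\theta$. Thus
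$$\mathbb Ef_{\phi'}(1)\le F(s_0)\le G+O(\Lambda\theta/N).$$

(b) Convexity of $F$ gives
$$N^7\,\mathbb Ef_{\phi'}(\tau')\le N^7\cdot\frac{\tau'^2}{2\sigma}\cdot\frac{F(s_0)}{s_0-\sigma}=O(\Lambda\theta/N).$$

(c) Let $W'=v_0+\sqrt{\sigma^2+\tau^2}\,\zeta'$, so that $\mathbb Ez_{\phi'}=\mathbb E\nabla H(W')$. Convexity and $H\ge0$ give $-\langle u,\nabla H(W')\rangle\le H(W'-bu)/b$.

Gaussian means of a convex function increase with the covariance, and $(\sigma^2+\tau^2)\Sigma'\preceq4\sigma^2\Sigma$. By homogeneity and (7),
$$\mathbb ED_{\phi'}\le D+s_0(2\tau+2\sigma)G/b=D+O(\Lambda\theta/N).$$

(d) Directly from the definition of $\rho$,
$$\mathbb E\rho(\phi')\le\rho(\phi)-\log2+\sigma^2\|v\|_1+b+\sigma\sqrt{2d\operatorname{tr}\Sigma}+h^2=\rho(\phi)-\log2+O(\Lambda/N).$$

The expected loss therefore falls by at least $\theta(\log2-O(1/N_0))$. For large $N_0$, this exceeds $\theta/2$, a contradiction. Step 2 now shows that $\phi$ is valid. ∎

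**The system.** All minimizers lie in one compact set $\{\rho=O(\Lambda)\}$. On this set, the losses are equicontinuous in $\phi$, uniformly in $U$ and $u$. Choose a finite subset that contains a frame within $\theta/4$ of the minimum for every $U$ and $u$. Make all its frames initial, and allow all moves between them.

Lemma 3 gives (P3) with $\alpha=O(N\theta)$. It also gives (P4) with $\gamma=\theta/4$, because an invalid frame is more than $\theta/2$ above the minimum. For a terminal profile, $z_\phi\in Y$ implies $z_\phi\le x+2\cdot\mathbf 1$, which gives (P2).

For (P1), changing $U$ by at most $\epsilon$ changes $H(y)$ by at most $\epsilon\|y\|_1$. The evaluation points have $\ell_1$ norm $O(N)$ in root mean square. Each coordinate of $\Sigma^{-1}\zeta$ has standard deviation at most $1/\theta$. By Cauchy–Schwarz, $\beta=O(N^6/\theta+N^8)$.

Since $N\theta=N^4\sqrt\eta\le1$, we get $\alpha+(\beta+1)\eta=O(N\theta)$. Lemma 1 gives error $O(N^4\sqrt\eta)$ and $\mathbb ES=O(N)$. ∎

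## E Proof of Theorem 3 for All Offline Learners

Put $\delta=\sqrt{m\eta}\le1/2$, and set $\kappa_i=1/2$ for every $i$. Let $B$ consist of half of $L$ labels, where $L$ is a large even integer.

1. At step 1, *enter* earns $1/2$ and leads to a uniform label in $B$. *Bypass* earns nothing and leads to a uniform label outside $B$.
2. Step 2 has no choice and no payoff. It leads to a state $\omega\in\{\pm1\}^m$, which persists to the end.
3. At step $2+i$, the agent either skips, or takes item $i$. Taking earns $(\frac12+\delta\omega_i)/(2m)$ and incurs one unit of cost $i$.

In model $(0,B)$, $\omega$ is uniform. In model $(i,B)$ its coordinates are independent, and all but the $i$th are fair. The probability that $\omega_i=1$ is $\frac12+\delta$ from labels in $B$, and $\frac12-\delta$ from the others.

The critics are the exact ones for $(0,B)$, which do not depend on $B$. Flipping $\omega_i$ changes each step-3 value by at most $\delta/m$. So the only residual is at step 2, and it is at most $\delta^2/m=\eta$. Under the uniform policy, the label and $\omega$ are each marginally uniform in every model. The coverage is at most $2(1+2\delta)\le4$.

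**The data do not identify the model.** Draw $B$ uniformly. The dataset and one deployment episode together involve $2n+1$ label draws.

Condition on the past and on whether each draw so far, including the next, belongs to $B$. After $k$ draws, the next label repeats an earlier one with probability at most $2k/L$. Otherwise it is uniform over the unseen labels.

The whole experiment is therefore within $(2n+1)^2/L$ in total variation of an ideal one, in which labels are replaced by independent uniform noise. Choose $L$ so that this distance is at most $\delta/30$. In the ideal experiment, the dataset has the same law in all $m+1$ models.

**The error.** In the ideal experiment, let $x_i^\pm$ be the probability of entering and taking item $i$ when $\omega_i$ is set to $\pm1$ and the other coordinates are uniform. Put
$$v_i=(\tfrac12+\delta)x_i^++(\tfrac12-\delta)x_i^- .$$
In model $i$, the expected cost of type $i$ is at least $v_i$. In model 0, an episode that bypasses earns at most $1/2$. So the expected reward there is at most $\frac12+\frac1{4m}\sum_iv_i$.

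In model 0, entering and taking exactly the items with $\omega_i=1$ is feasible. It earns $\frac12+\frac14(\frac12+\delta)$.

Suppose the learner's expected error is at most $e$ on every process, and put $e'=e+\delta/30$. Then $v_i\le\frac12+e'$ for all $i$. The reward guarantee in model 0 gives $\delta/4-e'/4\le e'$. Hence $e'\ge\delta/5$, and $e\ge\delta/6$. ∎

## F Proof of Proposition 1 for Training

We fit backward in time with a minimum-distance estimate in the style of Yatracos (1985). Fix the fitted $Q_{t+1}$, which is independent of the step-$t$ data. Let $B$ be its optimality backup.

For each pair $f,f'\in\mathcal F_t$ and each $(s,a)$, choose a weight $w(s,a)$ maximizing $|f^w-f'^w|$. Let $\sigma(s,a)$ be the sign of that difference. Define the linear functional
$$\Psi_{f,f'}(q)=\mathbb E_{\mu_t}\big[\sigma(s,a)\,q^{w(s,a)}(s,a)\big].$$
Then $|\Psi_{f,f'}(q)|\le\|q\|_t$ and $\Psi_{f,f'}(f-f')=\|f-f'\|_t$.

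For $q\in\mathcal F_t$, estimate $\Psi_{f,f'}(q-B)$ by a sample mean, replacing $B$ with the observed target $\langle w,g_t\rangle+V^w_{t+1}(s')$. The summands lie in $[-3,3]$. By Hoeffding's inequality, with probability at least $1-p/T$, all these estimates are accurate to within
$$\varepsilon_n=3\sqrt{2\log(2TF^3/p)/n}.$$

Choose $Q_t\in\mathcal F_t$ to minimize the largest absolute estimate. Let $f^*\in\mathcal F_t$ satisfy $\|f^*-B\|_t\le\epsilon$. Comparison with $f^*$ gives $|\Psi_{f,f'}(Q_t-B)|\le\epsilon+2\varepsilon_n$ for every pair.

The pair $(Q_t,f^*)$ then gives $\|Q_t-f^*\|_t\le2\epsilon+2\varepsilon_n$. Thus $\mathbb E_{\mu_t}e_t\le3\epsilon+2\varepsilon_n$. Coverage and a union bound over $t$ finish the proof. ∎

## G Discussion of the Assumptions

**Assumption 1** bounds the residual along every policy. For $m=1$, it can be replaced by a pessimistic bonus of the kind used by Jin, Yang, and Wang (2021). Suppose the critics are trained on $g_t-b_t\mathbf 1$, and their residuals for these payoffs satisfy $(4K+1)e_t\le b_t$ pointwise.

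Appendix B still applies, because the coordinates of a total payoff still differ by at most 2. Adding the bonus back in (2) gives $J(\hat\pi)\ge y$. Run the initial program with the constraint that the cost coordinate of $y$ is at least $-\kappa$. Whenever this program is feasible, CPS is exactly safe.

Put $\delta_\pi=\alpha+2\,\mathbb E_\pi\sum_tb_t$. By (1), if a policy $\pi$ has $J_c(\pi)\le\kappa-\delta_\pi$, then the program is feasible and CPS earns at least $J_r(\pi)-\delta_\pi$. The bonus needs to be small only along this comparator.

**Assumption 2** can be enforced when the critics are uniformly within $\epsilon$ of the optimal ones. Set
$$X_t(s,a)=\{x\in[-1,1]^d:\ \langle w,x\rangle\le Q_t^w(s,a)+\epsilon\text{ for all }w\in\Delta\}.$$
This set contains every attainable payoff-to-go. The resulting critics exceed the optimal ones by between $0$ and $2\epsilon$, so their total residual is at most $2T\epsilon$.
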